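# Mixing Predictors for Convex Function Chasing: Tight Competitive Ratios under a Switching Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex function chasing with $n$ black-box predictors. The benchmark is the best offline schedule that follows one predictor at a time and changes predictor at most $m$ times. Existing guarantees are either polynomial in $n$ or carry an additive term proportional to $m$ times the diameter of the space. We determine the optimal competitive ratio with no additive term and no dependence on dimension, diameter or horizon. It is $\Theta(\log m\log n/\log\log m)$ in Euclidean space and $\Theta(\log^2 m\log n/\log\log m)$ in general normed spaces. Both bounds are tight over a wide range of parameters, which includes all polynomially related $m$ and $n$. The second also holds for randomized algorithms in metrical task systems. With unlimited switches, the Euclidean ratio is $\Theta(n)$.

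## 1 Introduction

This paper determines how well an online algorithm can mix several predictors in convex function chasing. In each round, an agent sees a convex cost function and the actions proposed by $n$ predictors. It selects an action and pays the cost of that action plus the distance moved. The agent is compared with the best schedule in hindsight that changes predictor at most $m$ times.

Capacity provisioning in data centers [19] illustrates this benchmark. An operator may hold many learned policies, each trained on a different workload regime. No single policy is good throughout, and $m$ counts how often the right policy changes.

Theory has settled the two extremes for general metric spaces. For $m=0$, the optimal randomized ratio is $\Theta(\log n)$ [4, 14]. For unlimited $m$, Antoniadis et al. [2] show that it is $\Theta(n^2)$, using results on layered graph traversal [7, 8]. In Euclidean space, a theorem of Argue et al. [3] gives $O(n)$.

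Between the extremes, expert tracking gives $1+\varepsilon$ times the benchmark plus $O_\varepsilon(m\log n)$ times the diameter [2, 6]. This is vacuous on unbounded domains, and it is linear in $m$ even when the diameter is comparable to the benchmark cost. These results leave the true dependence on $m$ open. Appendix A discusses further related work.

**Main contributions.** We show that the dependence on $m$ is polylogarithmic, and we find its exact order.

*Competitive analysis.* We give a deterministic algorithm, `MIX`, whose ratio is $O(K)$ in Euclidean space and $O(K\log m)$ in every normed space, where
$$K=\frac{\ln m\,\cdot\,\ln(n\ln m)}{\ln\ln m}.$$

*Lower bounds.* Both ratios are optimal up to constants when $(\ln m)^{1+a}\le n\le\exp((\ln m)^{1/a})$, for any fixed $a\in(0,1)$. We also show that the Euclidean $O(n)$ bound is optimal once $m\ge n^n$.

*Technical novelty.* The upper bounds rest on a counting result (Lemma B.2). Exponentially many partial schedules may arise, but after rounding only $e^{O(K)}$ of them are ever cheapest under a bounded linear perturbation. The lower bounds adapt the recursive race of Bubeck, Coester and Rabani [8]. We run it with many contestants and exponential clocks, and add an operation that limits the number of predictors.

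## 2 Problem Formulation

**Model and problem statement.** The agent starts at $x_0$ in a finite-dimensional normed space. In round $t=1,\dots,T$, it observes a convex function $f_t\ge0$ and proposals $a_t^1,\dots,a_t^n$. It then chooses any point $x_t$ and pays
$$\underbrace{f_t(x_t)}_{\text{hitting cost}}+\underbrace{\|x_t-x_{t-1}\|}_{\text{movement cost}}.$$
Set $a_0^i=x_0$. The benchmark $\mathrm{DYN}_m$ is the least total cost of a trajectory $(a_t^{i_t})_t$ whose index sequence $i_1,\dots,i_T$ changes at most $m$ times.

**Assumption 1 (Information).** The agent knows $n\ge2$ and $m\ge16$, but not $T$. The input is fixed independently of the agent's random choices.

**Challenges.** A schedule may spread its switches over many distance scales, so charging each switch the diameter loses a factor of order $m$. In addition, one predictor can stay still while the others explore an enormous number of dead ends. The number of rounds is therefore not bounded in terms of $m$ and $n$.

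**Competitive analysis.** An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathrm{DYN}_m$ on every input. Let $\mathrm{CR}(n,m)$ be the best achievable ratio in the worst normed space. Let $\mathrm{CR}_2(n,m)$ be the same quantity over Euclidean spaces of all dimensions.

## 3 Online Algorithms for Mixing Predictors

We first describe a semi-online algorithm that knows an upper bound on the benchmark. Section 3.2 removes this requirement.

### 3.1 `PLA`: A Semi-online Algorithm with a Known Cost Bound

The Perturbed Leader on Anchors algorithm (`PLA`) receives a positive number $V\ge\mathrm{DYN}_m$. Rescale distances and costs so that $V=m+1$.

**The schedule tree.** Put $W(0,1)=0$, $W(0,j)=\infty$ for $j\neq1$, and
$$W(t,i)=\min_j\big\{W(t-1,j)+\|a_t^i-a_{t-1}^j\|+f_t(a_t^i)+\mathbf 1[i\ne j]\big\}.$$
Attach $(t,i)$ to a minimizing $(t-1,j)$ by an edge of length $W(t,i)-W(t-1,j)$. This gives a tree rooted at $(0,1)$ with depth function $W$. For every $t$ we have $\min_iW(t,i)\le2m+2$.

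**Anchors.** The root is an anchor. On each edge from a node $p$ to its child $p'$, we place one anchor at each integer depth in $(W(p),W(p')]$. The anchors form a tree with unit edges, and $|z|$ denotes the depth of anchor $z$.

The anchor of a node is the last anchor on the path to it. Nodes with the same anchor are joined by edges shorter than $1$, which involve no switch. They therefore form a path $(t,i),(t+1,i),\dots$ of length less than $1$. We write $i(z)$ for the predictor of this path.

Let $A_t$ be the set of anchors of $(t,1),\dots,(t,n)$, and let $A_0=\{\text{root}\}$. Define $\pi_t:A_t\to A_{t-1}$ by sending the anchor of $(t,i)$ to the anchor of its parent. Thus $\pi_t(z)$ is $z$ or an ancestor of $z$.

**Embeddings.** `PLA` maps anchors into a Euclidean space by one of two maps $\varphi$, translated so that $\varphi(\text{root})=0$.

* *Euclidean instances.* Let $\operatorname{pos}(z)$ interpolate the proposals linearly along the edges of the schedule tree. Set $\varphi(z)=(\operatorname{pos}(z),e_z)/\sqrt3$, where $e_z$ is a new orthonormal vector for each anchor.
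* *General instances.* Let $M=6m+7$ and $h_0=1+\lceil\log_2M\rceil$. Use one coordinate for each $s\in\{1,2,4,\dots,2^{h_0-1}\}$ and each anchor $y$ whose depth is divisible by $s$. If $z$ lies in the subtree of $y$ and $o=|z|-|y|$, set
$$\psi_{s,y}(z)=\max\{0,\min\{o+1,\;s,\;3s-1-o\}\}.$$
Otherwise set $\psi_{s,y}(z)=0$. Take $\varphi=\psi/\sqrt{2h_0}$.

Both maps are injective and send adjacent anchors to points at distance at most $1$ (Appendix B.1). Define the *tilted depth*
$$w_v(z)=|z|-\langle v,\varphi(z)\rangle,$$
and the parameters
$$B=8+(\ln M)^{1/3},\qquad N=(4Bn)^{7B^2+\lceil\ln M/\ln(B/4)\rceil},\qquad \beta=\sqrt{6\ln N}.$$
Note that $\ln N=O(K)$.

> **Algorithm 1: Perturbed Leader on Anchors (`PLA`)**
>
> **Data:** $V$, $m$, and a standard Gaussian vector $g$ whose coordinates are drawn as they appear.
>
> 1. Update the schedule tree, $A_t$ and $\varphi$.
> 2. $S_t\leftarrow\{z\in A_t: z\text{ minimizes }w_v\text{ over }A_t\text{ for some }\|v\|_2\le1/2\}$.
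> 3. $z_t\leftarrow\arg\min_{z\in S_t}w_{g/(2\beta)}(z)$.
>
> **Output:** $x_t=\mathbb E_g\big[a_t^{i(z_t)}\big]$.

We call the members of $S_t$ *candidates*. They do not depend on $g$.

**Theorem 3.1.** *If $\mathrm{DYN}_m\le V$, then `PLA` pays $O(KV)$ in Euclidean space and $O(KV\log m)$ in every normed space. The randomized variant that plays $a_t^{i(z_t)}$ satisfies the second bound in every metric space, for arbitrary nonnegative costs.*

The proof is in Appendix B.1. In outline, at most $N$ anchors ever become candidates. With high probability, no new candidate displaces the leader on arrival. Gaussian integration by parts then charges the remaining movement to the growth of the minimum tilted depth.

### 3.2 `MIX`: A Fully Online Algorithm

> **Algorithm 2: `MIX`**
>
> 1. Compute $\mathrm{DYN}_m$ on the first $t$ rounds. If it is zero, output $x_0$.
> 2. Otherwise let $V_t$ be the least number $2^j$, $j\in\mathbb Z$, that is at least this value.
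>
> **Output:** the round-$t$ action of `PLA`, simulated from the start with $V=V_t$.

**Theorem 3.2.** *`MIX` is $O(K)$-competitive in Euclidean space and $O(K\log m)$-competitive in every normed space. Its randomized variant is $O(K\log m)$-competitive in every metrical task system.*

The proof is in Appendix B.2.

## 4 Lower Bounds for Mixing Predictors

The following bounds hold for randomized algorithms. The bound on $\mathrm{CR}$ already holds in $\ell_1$.

**Theorem 4.1.** *There are absolute constants $c,C>0$ and an integer $k_0$ with the following property. Let $k\ge k_0$ and $H,p\ge1$ be integers, and put $h=Hp$. If*
$$n\ge(H+1)k^p\qquad\text{and}\qquad \ln m\ge CH\big(p+\ln(h\ln k)\big),$$
*then $\mathrm{CR}(n,m)\ge c\,h^2\ln k$ and $\mathrm{CR}_2(n,m)\ge c\,h\ln k$.*

The proof is in Appendix B.3. The construction races $k$ chains of smaller instances and keeps the last one to finish. An online algorithm pays for the whole duration of the race, while the benchmark pays for one chain.

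**Corollary 4.2.**

(i) *Fix $a\in(0,1)$. If $(\ln m)^{1+a}\le n\le\exp((\ln m)^{1/a})$, then*
$$\mathrm{CR}_2(n,m)=\Theta_a\!\left(\frac{\log m\,\log n}{\log\log m}\right),\qquad \mathrm{CR}(n,m)=\Theta_a\!\left(\frac{\log^2m\,\log n}{\log\log m}\right).$$

(ii) *If $m\ge n^n$, or if switches are unlimited, then $\mathrm{CR}_2(n,m)=\Theta(n)$.*

The proof is in Appendix B.4.

**Remark 4.1.** For $m=n^{\Theta(1)}$, the optimal ratios are $\Theta(\log^2n/\log\log n)$ and $\Theta(\log^3n/\log\log n)$. The earlier bounds quoted in Section 1 are all polynomial in $n$ in this regime.

## 5 Concluding Remarks

Competing with $m$ switches among $n$ predictors costs only a polylogarithmic factor, and Euclidean geometry saves exactly one factor of $\log m$ in the range of Corollary 4.2(i). We have not determined the exact order outside the ranges of that corollary. Other natural directions are to attain the same ratios without knowing $m$, and to treat $\ell_p$ norms.

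## A Additional Literature Review

**Convex function chasing.** Convex body chasing originates in [15]. Against the unrestricted optimum in dimension $d$, the ratio is $O(d)$ [20] and $\Omega(d)$ in every norm [10]. The latter paper carries the construction of [8] over to convex requests. The meta-algorithms of [11, 12] combine one predictor with one robust algorithm and compete with each separately.

Our tilted minimum is the conjugate work function used by Sellke [20]. Our movement estimate is a Gaussian version of the concentration argument in [9, 20].

**Layered graph traversal.** The passage from predictors to a shortest-path tree follows [2, 14]. For width $n$, a nearly quadratic randomized lower bound appears in [18], and the tight bound in [7, 8]. Unit-length edges admit an $O(\log^2n)$ ratio [5]. That result does not apply here, since predictors accumulate cost at different speeds. Adaptive adversaries are treated in [13].

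Two ideas in our lower bound come from [8]: randomly interleaving recursive instances while keeping the one that lags, and sizing the interleaved chunks by the cost of escaping.

**Online learning.** Switching benchmarks come from expert tracking [16]. We use the perturbed leader [17] and its Gaussian smoothing analysis [1]. Lemma B.2 uses a perceptron argument to bound a description length, as in [21].

## B Proofs of Theoretical Results

Three lemmas prepare the upper bounds. They hold for any injective $\varphi$ with $\varphi(\text{root})=0$ that sends adjacent anchors to points at distance at most $1$. All norms in these lemmas are Euclidean. For $\|v\|\le1/2$, we use repeatedly that
$$w_v\text{ increases by between }1/2\text{ and }3/2\text{ from an anchor to its child.}\tag{1}$$

**Lemma B.1.**

(a) *For $\|v\|\le1/2$, $\min_{A_t}w_v$ is nondecreasing in $t$ and is attained in $S_t$.*

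(b) *Every candidate has depth less than $M$.*

(c) *Each anchor is a candidate during at most one interval of rounds. If $z\in S_{t-1}\cap A_t$, then $\pi_t(z)=z$.*

*Proof.* Part (a) follows from $w_v(z)\ge w_v(\pi_t(z))$ and the definition of $S_t$.

For (b), $A_t$ contains an anchor of depth at most $2m+2$. By (1), every candidate satisfies $|z|/2\le\frac32(2m+2)$.

For (c), let $z$ minimize $w_v$ over $A_t$. By (a) and (1), no proper ancestor of $z$ lies in $A_{t'}$ for $t'\ge t$. Moreover, $z$ stays a minimizer as long as it lies in $A_{t'}$. Once it leaves it cannot return, since that would require a proper ancestor in the preceding round. ∎

**Lemma B.2 (Few candidates).** $\big|\bigcup_tS_t\big|\le N$.

*Proof.* Fix the whole input. Let $z$ minimize $w_v$ over $A_{t^*}$, where $\|v\|\le1/2$. We encode $z$ by a short string. The *forebear* of an anchor at an earlier round is its image under the successive maps $\pi_t$.

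The encoding maintains a state $(\tau,y,s,u)$ in which:

* $\tau\le t^*$, and $y\in A_\tau$ is the forebear of $z$;
* $|z|-|y|<s$ and $\|u\|\le1/2$.

It starts at $(0,\text{root},M,0)$. It stops when $s\le1$, at which point $z=y$.

Given a state, define for $t\ge\tau$
$$G(t)=\min\{w_u(z')-w_u(y):\ z'\in A_t\text{ has forebear }y\text{ at round }\tau\},$$
with $\min\emptyset=\infty$. This function is nondecreasing, $G(\tau)=0$, and $G(t^*)<3s/2$. Hence $q=\lfloor BG(t^*)/s\rfloor$ takes one of at most $2B$ values.

The rounds with $\lfloor BG(t)/s\rfloor=q$ form an interval $[\tau',\tau'']$ containing $t^*$. Let $y'$ be the forebear of $z$ at round $\tau'$. Let $y''$ attain $G(\tau'')$, with ties broken by a fixed rule. Then
$$w_u(y'')-w_u(y')<s/B,\qquad w_u(y'')-w_u(y)<2s .$$
By (1), $|y''|-|y|<4s$. Also $|y'|-|y|<s$. Thus $\xi=\varphi(y')-\varphi(y'')$ satisfies $\|\xi\|\le5s$.

Since $\tau''\ge t^*$, Lemma B.1(a) gives $w_v(z)\le w_v(y'')$. Therefore
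$$\tfrac12(|z|-|y'|)\le w_v(y'')-w_v(y')<s/B+\langle v-u,\xi\rangle .$$

*Case 1: $\langle v-u,\xi\rangle\le s/B$.* Move to the state $(\tau',y',4s/B,u)$, which is valid by the last display. This case occurs at most $\lceil\ln M/\ln(B/4)\rceil$ times.

*Case 2: $\langle v-u,\xi\rangle>s/B$.* Keep $\tau,y,s$. Replace $u$ by the projection of $u+\xi/(25sB)$ onto the ball of radius $1/2$. Then $\|v-u\|^2$ falls by at least
$$\frac{2}{25B^2}-\frac1{25B^2}=\frac1{25B^2}.$$
It starts at no more than $1/4$, so this case occurs at most $7B^2$ times.

The next state is determined by the current state, the value $q$, the choice of $y'\in A_{\tau'}$, and the case. There are at most $4Bn$ possibilities per step, and the bound follows. ∎

For the next lemma, split round $t$ into elementary steps. First insert the anchors of $S_t\setminus S_{t-1}$ one at a time. Then delete those of $S_{t-1}\setminus S_t$ one at a time. By Lemmas B.1 and B.2, there are fewer than $N$ insertions and fewer than $N$ deletions in total.

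Call $w_{g/(2\beta)}$ the *score*. The *leader* is the anchor of least score in the current set. It is almost surely unique because $\varphi$ is injective. For the $j$-th deletion, let
$$\delta_j=\mathbb E\big[\varphi(\text{leader before})-\varphi(\text{leader after})\big].$$

**Lemma B.3 (Stability of the leader).**

(a) *The expected number of insertions that change the leader is at most $1$.*

(b) $\sum_j\|\delta_j\|=O(M\log N)$.

(c) $\mathbb E\sum_t\big(|z_t|-|\pi_t(z_t)|\big)\le5M$.

*Proof.* Let $F_t$ be the least score in $S_t$, so $F_0=0$. Let $z$ be inserted in round $t$, and put $\gamma_z=(|z|-|\pi_t(z)|)/2$. By Lemma B.1(a) and (1),
$$\min_{y\in S_{t-1}}w_v(y)\le w_v(z)-\gamma_z\qquad\text{for all }\|v\|\le1/2 .$$
By the minimax theorem, one distribution $\mu$ on $S_{t-1}$ satisfies $\mathbb E_\mu w_v(y)\le w_v(z)-\gamma_z$ for all such $v$. With $\xi_z=\varphi(z)-\mathbb E_\mu\varphi(y)$, this says
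$$|z|-\mathbb E_\mu|y|-\gamma_z\ge\|\xi_z\|/2 .$$
Consequently, if $\langle g,\xi_z\rangle\le\beta\|\xi_z\|$, then
$$\operatorname{score}(z)\ge F_{t-1}+\gamma_z.\tag{2}$$
Let $\mathcal G$ be the event that (2) holds for every insertion. Then
$$\Pr(\mathcal G^c)\le(N-1)e^{-\beta^2/2}=(N-1)N^{-3}.$$
On $\mathcal G$, almost surely no insertion changes the leader. This proves (a).

For any fixed $z\in S_T$ we have $\mathbb E(F_T)_+\le\mathbb E|\operatorname{score}(z)|\le2M$. By Lemma B.1(c), the summand in (c) vanishes unless $z_t$ was inserted in round $t$. On $\mathcal G$, inequality (2) bounds the sum by $2F_T$. Off $\mathcal G$, the sum is at most $NM$. This proves (c).

For (b), let $\Delta_j(g)\ge0$ be the rise in the least score at deletion $j$. It is Lipschitz in $g$, and its expected gradient is $\delta_j/(2\beta)$. Gaussian integration by parts gives
$$\|\delta_j\|=2\beta\,\mathbb E[\langle g,u_j\rangle\Delta_j]$$
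for some deterministic unit vector $u_j$.

The rise $\Delta_j$ is at most the absolute score difference between the deleted anchor and any fixed remaining one. Since $\beta\ge2$, its $L^4$ norm is at most $M+3^{1/4}M/\beta\le2M$. The event $\mathcal G^c\cup\{\langle g,u_j\rangle>\beta\}$ has probability at most $N^{-2}$. Hölder's inequality with exponents $4,4,2$ yields
$$\mathbb E[\langle g,u_j\rangle\Delta_j]\le\beta\,\mathbb E[\Delta_j\mathbf 1_{\mathcal G}]+3M/N .$$
On $\mathcal G$ we have $\sum_j\Delta_j=F_T$. Hence $\sum_j\|\delta_j\|\le2\beta(2\beta M+3M)$, which proves (b). ∎

### B.1 Proof of Theorem 3.1

Let $J$ be the number of rounds with $z_t\ne z_{t-1}$. While the leader stays at one anchor, following its predictor costs less than $1$ in total. The rounds with $z_t=z_{t-1}$ therefore cost at most $J+1$ altogether. Recall also that $M=O(V)$.

**Euclidean instances.** The map $\operatorname{pos}$ is 1-Lipschitz along the tree, so $\varphi$ has the required properties.

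The probability that the deleted anchor $z$ is the leader equals $\sqrt3$ times the $e_z$-coordinate of $\delta_j$. Lemma B.3(a,b) then gives $\mathbb EJ=O(M\log N)$. It also gives
$$\sum_t\|\mathbb E\operatorname{pos}(z_t)-\mathbb E\operatorname{pos}(z_{t-1})\|\le2M+\sqrt3\sum_j\|\delta_j\|=O(M\log N).$$

The offset $a_t^{i(z_t)}-\operatorname{pos}(z_t)$ has norm less than $1$. In a round where the leader changes, this offset moves by at most $2$. In the same round,
$$f_t\big(a_t^{i(z_t)}\big)\le1+|z_t|-|\pi_t(z_t)|,$$
because the hitting cost is part of the edge into $(t,i(z_t))$. By convexity, `PLA` pays at most
$$\sum_t\|\mathbb E\operatorname{pos}(z_t)-\mathbb E\operatorname{pos}(z_{t-1})\|+4\,\mathbb EJ+1+5M=O(KV).$$

**General instances.** Along the edge into $z$, the coordinate $\psi_{s,y}$ changes only if $o\in[0,s-1]$ or $o\in[2s,3s-1]$, and then by $1$. At most two coordinates change for each $s$. So adjacent anchors have images at distance at most $1$.

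Let $U(z,z')$ be the distance from $z$ up to its lowest common ancestor with $z'$. For each $s\le|z|+1$, the anchor $z$ has an ancestor $y_s$, possibly itself, with depth divisible by $s$ and $|z|-|y_s|\in[s-1,2s-2]$. Then $\psi_{s,y_s}(z)=s$, the largest value this coordinate takes. If $2s-1\le U(z,z')$, then $z'$ is outside the subtree of $y_s$, so $\psi_{s,y_s}(z')=0$.

Suppose $U(z,z')\ge1$, and let $s^*$ be the largest power of two with $2s^*-1\le U(z,z')$. Then $U(z,z')\le4s^*-2$, and
$$\sum_s\big(\psi_{s,y_s}(z)-\psi_{s,y_s}(z')\big)\ge2s^*-1\ge U(z,z')/2 .\tag{3}$$
The sum is nonnegative when $U(z,z')=0$. Inequality (3) also shows that $\varphi$ is injective.

Deleting $z$ moves the leader only if the leader is $z$. By (3) and Cauchy–Schwarz, the expected upward movement at deletion $j$ is at most $2\sqrt{h_0}\sqrt{2h_0}\,\|\delta_j\|$. Insertions contribute at most $M$ in expectation.

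The distance $Z$ traveled by the leader in the anchor tree is its final depth plus twice its total upward movement. Hence $\mathbb EZ=O(h_0M\log N)$.

In a round where the leader changes, the randomized variant pays at most the schedule-tree distance between its old and new nodes. Indeed, that path dominates the distance moved, and its last edge also contains the new hitting cost. This distance exceeds the distance between the two anchors by at most $2$. The total cost is therefore at most $Z+3J+1\le4Z+1$, which has expectation $O(KV\log m)$.

This argument used only the triangle inequality. For convex costs in a normed space, Jensen's inequality transfers the bound to the mean action. ∎

### B.2 Proof of Theorem 3.2

While the benchmark is zero, staying at $x_0$ is free. Afterwards $V_t$ is nondecreasing and less than $2\,\mathrm{DYN}_m$.

Consider the rounds that use one value $V$, and route every change of $V$ through $x_0$. Joining the simulation, following it, and returning to $x_0$ costs at most twice the simulation's cost up to the last of these rounds. Theorem 3.1 applies to that prefix. The values of $V$ used sum to at most $4\,\mathrm{DYN}_m$. ∎

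### B.3 Proof of Theorem 4.1

**Gadgets.** A *gadget* grows a rooted tree with edge lengths and maintains a nonempty *frontier* of nodes, initially the root. A *request* replaces the frontier by a set in which every node equals or descends from an old frontier node.

The gadget begins with one *set-up* request. It then runs as a finite continuous-time Markov chain. In each *resting state*, finitely many *events* are enabled, each with a rate. When an event fires, it instantly issues a random sequence of requests. The total number of requests is bounded.

The gadget ends after a random duration $D$, with a single frontier node at a fixed depth $L$. We call $L$ its *length* and $r=\mathbb ED/L$ its *ratio*.

Each request carries a *price* $P$, a function on the old and new frontier that is determined by the history so far. The set-up has price zero.

A *walk* chooses, after each request, a frontier node or an outside position $\bot$, where $P(\bot)=0$. It may use the history and private randomness. At each request it is *charged* $P(\text{old position})-P(\text{new position})$.

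A gadget is *valid* if the following hold in every resting state.

* During any event, every walk has nonnegative expected charge.
* For each frontier node $z$, some event of rate $\kappa$ charges every walk that starts at $z$ at least $1/\kappa$ in expectation.

Let $I(u)$ indicate that the walk is not at $\bot$ at time $u$. In a valid gadget, expected charge accrues at rate at least $I(u)$. So if the gadget runs from any resting state for time $b\le\infty$, or until it ends, then
$$\mathbb E[\text{charge}]\ge\mathbb E\int_0^{\min(b,D)}I(u)\,du.\tag{4}$$

When one gadget is used inside another, nodes outside it have price zero and play the role of $\bot$. All copies use independent randomness. We use three constructions.

**Star.** The set-up creates $k$ leaves at distance $1$. While at least two remain, each is deleted at rate $1$, with price equal to the indicator of that leaf. The star is valid and has ratio $\sum_{j=2}^k1/j$.

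**Race.** Given a valid gadget of length $L$, start $k$ *chains* at a common root. Each chain consists of two copies in series. Its *stem* is the surviving path of its first copy.

First copies run at their own rates. The event that ends a first copy also issues the set-up of the second.

While at least two chains are alive, a second copy advances only in *bursts*. A burst is a single event of rate $1/L$, which runs the copy for $L$ units of its own time. If the copy ends during the burst, a further request deletes the chain. When only one chain is alive, it runs at its own rates until it ends. The race has length $2L$.

For a request at time $u\in[0,L]$ within a burst, including the deletion, add $L-u$ to the price on the nodes of that chain. Let $I$ indicate that the walk is in the chain, and let $I_j$ be its value after the $j$-th request of the burst. The added charge is
$$\sum_j(L-u_j)(I_{j-1}-I_j)=L\,I_0-\int_0^LI(u)\,du,$$
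where $I(u)=0$ after a deletion. Adding (4), the burst has expected charge at least $L\,I_0$. All other events are inherited from the copies, so the race is valid.

**Seal.** Given a valid gadget of length $L$ and ratio $r$, choose a reachable resting state whose expected remaining duration $R$ is largest. Then $R\ge rL$.

The sealed gadget first creates a *stem*, a single edge of length $R$. It then runs $\nu$ copies in series. Each copy is a single event of rate $1/R$, which jumps to the chosen state in one request and then runs the copy to its end.

At each request of this event, add to the price on all nodes of the sealed gadget the conditional expectation of the copy's remaining duration. This amount lies in $[0,R]$ by the choice of $R$.

The walk does not anticipate the future, so we may replace the conditional expectation by the true remaining duration when computing expected charges. Writing $D'$ for the duration of the copy, the expected added charge is
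$$\mathbb E\sum_j(D'-u_j)(I_{j-1}-I_j)=R\,I_0-\mathbb E\int_0^{D'}I(u)\,du .$$
Together with (4), this shows that the sealed gadget is valid. Its resting frontier is a single node, and its ratio is
$$\frac{\nu R}{R+\nu L}\ge\Big(\frac1\nu+\frac1r\Big)^{-1}.\tag{5}$$

**Lemma B.4 (Gain of a race).** *There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $k$. Racing a gadget of ratio $r\ge\frac12\ln k$ gives ratio at least $r+c_1\sqrt{r\ln k}+1$.*

*Proof.* Suppose first that the last chain also kept using bursts. The chains would then finish at independent times
$$Y_b=D_b+L\sum_{j=1}^{\lceil D_b'/L\rceil}X_{b,j},\qquad b=1,\dots,k .$$
Here $D_b,D_b'$ are copies of $D$, and the $X_{b,j}$ are standard exponential variables, all independent. Running the last chain directly lowers its expected remaining time by at most $L$. So the race has expected duration at least $\mathbb E\max_bY_b-L$.

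*Case 1: $\Pr(D<rL/2)\ge1/2$.* The second term of $Y_b$ has mean at least $rL$. By Jensen's inequality,
$$\mathbb E\max_bY_b\ge rL+\mathbb E\max(D_1,rL)\ge2rL+rL/4 .$$

*Case 2: $\Pr(D\ge rL/2)>1/2$.* Put $j_0=\lceil r/2\rceil$ and $q_j=\Pr(\lceil D/L\rceil\ge j)$. Then $\sum_jq_j\ge r$, and $q_j\ge1/2$ for $j\le j_0$.

Let $\epsilon_{b,j}$ be the sign of $X_{b,j}-\ln2$. These signs are uniform, and
$$\mathbb E[X_{b,j}\mid\epsilon_{b,j}]=1+\epsilon_{b,j}\ln2 .$$
Let $b^*$ be the first index that maximizes $\sum_{j\le j_0}\epsilon_{b,j}$, and let $\Gamma$ be the expected maximum. The standard estimate for $k$ independent simple random walks gives
$$\Gamma=\Omega\big(\min\{j_0,\sqrt{j_0\ln k}\}\big)=\Omega(\sqrt{r\ln k}).$$
By symmetry, $\mathbb E\epsilon_{b^*,j}=\Gamma/j_0$ for each $j\le j_0$. The index $b^*$ is independent of the durations and of the later exponential variables. Hence
$$\mathbb EY_{b^*}=rL+L\sum_jq_j\,\mathbb EX_{b^*,j}\ge2rL+\tfrac{\ln2}2L\Gamma .$$

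In both cases the new ratio is at least $r+\Omega(\sqrt{r\ln k})-1/2$. Since $\sqrt{r\ln k}\ge(\ln k)/\sqrt2$, the claim follows for large $k$. ∎

**The recursive construction.** Fix a small constant $c_2>0$, and let
$$\rho_j=\tfrac12(1+c_2j)^2\ln k .$$
Then $\rho_{j+1}\le\rho_j+c_1\sqrt{\rho_j\ln k}$. Put $\nu=\lceil(\rho_h+1)^2\rceil$. Start with the star, and repeat the following $H$ times: seal once, then race $p$ times.

For large $k_0$, the star has ratio at least $\rho_0+1$. By (5), sealing turns a ratio of at least $\rho_j+1$ into one of at least $\rho_j$. By Lemma B.4, a race turns a ratio of at least $\rho_j$ into one of at least $\rho_{j+1}+1$. The final ratio is therefore
$$r\ge\rho_h=\Omega(h^2\ln k).$$

Next we bound the size of the frontier. If resting frontiers have at most $w$ nodes, a race raises this bound to $kw$. It raises the peak size by at most $(k-1)w$, because an event acts in only one chain. A seal resets the resting size to $1$ and does not raise the peak. So every frontier has size at most
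$$k+H(k^p-1)\le(H+1)k^p\le n .$$

The surviving path has at most $(2^p(\nu+1))^H$ edges. Since $\nu=O(h^4\ln^2k)$, this is at most $m$ when $C$ is large enough.

**Prices as linear functionals.** Call each star edge, each chain and each sealed gadget a *branch*. A star edge is its own stem. Let $\sigma_b$ be the stem length of branch $b$. Branches are nested to depth at most $\eta=1+H+h\le3h$.

By construction, the price of any request has the form
$$P(z)=\sum_b\theta_b\,\sigma_b\,\mathbf 1[z\text{ is in }b],\qquad0\le\theta_b\le1,$$
where the sum runs over at most $\eta$ nested branches. For each of these branches:

* its stem is complete, and its frontier nodes lie at or below the end of the stem;
* the paths to all other frontier nodes use no edge created in it.

These stems are edge-disjoint, since each inner branch in the sum starts at or below the end of the outer stem.

*In $\ell_1$*, use one coordinate per edge. Map $z$ to the vector that records the lengths of the edges on its root path. This preserves distances. Every price is the restriction of a linear functional of $\ell_\infty$-norm at most $1$, with coefficient $\theta_b$ on the stem of $b$.

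*In $\ell_2$*, use one coordinate per branch. Its value at $z$ is the length of the part of the root path of $z$ created in $b$, capped at $\sigma_b$. Each edge is stretched by a factor of at most $\sqrt\eta$. Every price is the restriction of a linear functional of norm at most $\sqrt\eta$, with coefficients $\theta_b$.

**The instance.** Each request is one round. Let $f_t$ be twice the distance to the convex hull of the embedded frontier. Give each frontier node its own predictor, which stays there while the node remains in the frontier. Place spare predictors at arbitrary frontier nodes.

Tracing back from the final node gives a schedule that moves down the surviving path and pays no hitting cost. It switches only when it moves, hence at most $m$ times. Thus $\mathrm{DYN}_m\le L$ in $\ell_1$, and $\mathrm{DYN}_m\le\sqrt\eta\,L$ in $\ell_2$.

Now take any online algorithm. Replacing each action by a nearest point of the current hull does not raise its cost, by the triangle inequality. Write that point as a convex combination of frontier nodes, and sample a node accordingly with fresh randomness. This gives a walk that never visits $\bot$. By (4), its expected charge is at least $rL$.

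Prices are linear, so this charge has the same expectation as $\sum_tP_t(x_{t-1}-x_t)$. The algorithm's expected movement is therefore at least $rL$ in $\ell_1$, and at least $rL/\sqrt\eta$ in $\ell_2$. Its competitive ratio is at least $r$ in the first case and $r/\eta$ in the second. ∎

### B.4 Proof of Corollary 4.2

Every ratio is at least $1$, so we may assume that the parameters are sufficiently large.

(i) The upper bounds follow from Theorem 3.2, because $n\ge\ln m$. For the lower bounds, put $\lambda=\ln m$ and
$$p=\Big\lfloor\frac{a\ln\lambda}{\ln k_0}\Big\rfloor,\qquad k=\big\lfloor(n/\lambda)^{1/p}\big\rfloor,\qquad H=\Big\lfloor\frac{c_a\lambda}{\ln\lambda}\Big\rfloor,$$
where $c_a>0$ is small.

Since $n/\lambda\ge\lambda^a$, we have $k\ge k_0$. Also $(H+1)k^p\le n$. Since $\ln k\le\lambda^{1/a}$, we have $p+\ln(h\ln k)=O_a(\ln\lambda)$. Thus Theorem 4.1 applies for small $c_a$. Finally, $h=\Theta_a(\lambda)$ and $\ln k=\Omega_a(\ln n/\ln\lambda)$, which gives both lower bounds.

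(ii) For the lower bound, apply Theorem 4.1 with $p=1$, $k=k_0$ and $H=\lfloor c'n\rfloor$ for a small constant $c'>0$.

For the upper bound, Argue et al. [3] give an $O(j)$-competitive algorithm for chasing convex functions that are each supported on a $j$-dimensional affine subspace of a Euclidean space of any dimension. Apply it to $f_t$ restricted to the affine hull of $a_t^1,\dots,a_t^n$. The optimum of the restricted instance is at most $\mathrm{DYN}_m$ for every $m$. ∎
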